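\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\bbR{\mathbb R}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large A Sharp Computational Threshold for Calibrated Estimation\\[4pt] of a Mean When Both Working Models Are Misspecified}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Consider estimating a mean with missing outcomes, using a logistic propensity score model and a nonlinear outcome model. Ghosh and Tan (2020) obtained valid confidence intervals from two steps of regularized calibrated estimation when either model is correct. They raised the possibility of intervals for the calibrated target value when neither is. We determine how far this is computationally possible, in terms of almost-sure bounds $\epsilon_g$ and $\epsilon_r$ on the relative errors of the two calibrated fits. For a log-linear outcome model the threshold is $\epsilon_g\epsilon_r=1$. Above it, no polynomial-time estimator of the target value is uniformly consistent unless $\mathrm{NP}=\mathrm{RP}$. This holds even if the calibration equations have exactly one root, that root is well conditioned, and the dimension is an arbitrarily small power of the sample size, so that valid root-$n$ intervals exist. Below the threshold, with known bounds and under boundedness, eigenvalue and sparsity conditions, a polynomial-time algorithm gives valid Wald intervals with high-dimensional data. For a logistic outcome model with a common bound $\epsilon$, the same transition occurs at $\epsilon=1$.

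\section{Introduction}

A doubly robust estimator depends on two working models and is consistent if either is correct. Calibrated estimation fits the two models by making the expected estimating function stationary in the nuisance parameters. Errors in those parameters then have no first-order effect, which permits Wald intervals with high-dimensional data. When both models are nonlinear, the stationarity conditions, called calibration equations, are coupled. \citet[Proposition~2]{GT} discovered that two steps of alternating convex minimization solve the population equations, provided that one model is correct. Their confidence intervals rest on this fact.

In applications both models are usually wrong to some degree. Stationarity does not require a correct model, so one may still hope for an interval that covers the calibrated target value, just as sandwich intervals cover the limit of a misspecified likelihood estimator. \citet{GT} raise this possibility in their conclusion, and call for practical algorithms for a generalized Dantzig selector that might deliver it.

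We study the question in their missing-outcome example. Let $\epsilon_g$ and $\epsilon_r$ bound the relative errors of the calibrated outcome regression and the calibrated odds of missingness. For a log-linear outcome model and bounded data, our results are as follows.
\begin{itemize}
\item If $\epsilon_g\epsilon_r>1$, no polynomial-time estimator is uniformly consistent for the target value unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). The hard distributions have bounded covariates, propensity scores bounded below, and a well-conditioned design. Their calibration equations have a single root in the whole parameter space, with a well-conditioned Jacobian. Unrestricted computation gives valid root-$n$ intervals on the same class when the dimension is at most $n^{1/6}$ (Proposition~\ref{pro:stat}).
\item If $\epsilon_g\epsilon_r<1$ and the bounds are known, a polynomial-time algorithm gives valid Wald intervals under eigenvalue and sparsity conditions (Theorem~\ref{thm:easy}). With $p$ regressors and $s$ nonzero target coefficients, it needs $s\log(np)=o(n^{1/2})$ if these coefficients have bounded $L_1$ norm, and a stronger polynomial condition otherwise.
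\end{itemize}
For a logistic outcome model, the second statement holds as it stands, and the first holds when both bounds exceed one. The setting of \citet{GT} is that in which one relative error vanishes. Tractability therefore extends from product zero up to product one, and the constant one cannot be increased.

\vspace{.1in}
{\bf Related work.}
Calibration equations for this problem appear in \citet{KH} and \citet{VV}. With a linear outcome model they can be solved one after the other. Regularized versions, including inference about the limit under double misspecification, are studied by \citet{Tan} and \citet{AV}. The latter also note that the solution is a saddle point of the bias surface. For nonlinear outcome models, \citet{SRR}, \citet{GT} and \citet{LWW} obtain root-$n$ results when one model is correct.

Existing lower bounds for doubly robust problems are mainly information-theoretic and concern the true parameter. See \citet{BCNZ} for approximately sparse models, and \citet{Gu} for partially linear models in which both nuisance classes may be misspecified. Computational barriers in causal inference have been established for choosing an optimal coarsening \citep{KMZ} and for effects under interference \citep{BS}. We know of no earlier hardness result for the calibration equations of doubly robust estimation.

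Several of our tools are borrowed. The reduction starts from the theorem of \citet{ValV}, and drawing samples from a distribution built out of a hard instance is a device familiar from \citet{PV}. The algorithm is a switching subgradient method \citep{Polyak}. Its moment constraints resemble the auditing conditions of \citet{HKRR}, and its analysis uses restricted curvature with an $L_1$ side constraint as in \citet{LW}. The main new ingredient is an encoding of Boolean constraints that removes every unwanted root of the calibration equations, while keeping the relative errors arbitrarily close to the threshold.

\section{Calibration under double misspecification}

\subsection{Calibration equations}

Let $U_1,\ldots,U_n$ be independent copies of $U=(X,Z,ZY)$. Here $Y\in[0,1]$ is an outcome, $Z\in\{0,1\}$ indicates that it is observed, and $Y$ and $Z$ are independent given $X$. Write $\tilde E$ for a sample average, $\theta^*=E(Y)$, and
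\[
g^*(X)=E(Y|X),\qquad \pi^*(X)=P(Z=1|X),\qquad r^*=(1-\pi^*)/\pi^* .
\]
Given regressors $\xi=\xi(X)\in\bbR^p$ and $\zeta=(\alpha,\beta)\in\bbR^{2p}$, put $u=\alpha^\T\xi$ and $v=\beta^\T\xi$. The working models are $\psi(u)$ for $g^*$ and $\me^v$ for $r^*$. The second is logistic regression for $\pi^*$, with coefficient $-\beta$. We consider the \emph{log link}, $\psi=\exp$, and the \emph{logit link}, $\psi(u)=\expit(u)=(1+\me^{-u})^{-1}$. Both satisfy $|\psi''|\le\psi'$.

The augmented inverse probability weighted estimating function is $\varphi-\theta$, where
\[
\varphi(U;\zeta)=ZY+(1-Z)\psi(u)+Z\me^v\{Y-\psi(u)\}.
\]
Let $\tilde F(\zeta)=\tilde E\varphi(U;\zeta)$ and
\begin{align}
F(\zeta)=E\varphi(U;\zeta)=\theta^*-E\big[\pi^*\{\psi(u)-g^*\}(\me^v-r^*)\big]. \label{eq:F}
\end{align}
The calibration equations are $\nabla F(\zeta)=0$, that is,
\[
E\big[Z\me^v\{Y-\psi(u)\}\xi\big]=0,\qquad E\big[\psi'(u)(1-Z-Z\me^v)\xi\big]=0 .
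\]
We call a solution $\bar\zeta$ a \emph{root}, and $\bar\theta=F(\bar\zeta)$ its \emph{target value}.

\subsection{Size of misspecification}

Measure the errors of the fits at $\zeta$ by
\[
R_g=\frac{g^*-\psi(u)}{\psi'(u)},\qquad R_r=\frac{r^*-\me^v}{\me^v}.
\]
By (\ref{eq:F}), $F-\theta^*=-E\{\pi^*\psi'(u)\me^vR_gR_r\}$. For constants $\epsilon_g,\epsilon_r>0$, call $\zeta$ \emph{admissible} if, almost surely,
\begin{align*}
R_g\le\epsilon_g\ \text{ and }\ R_r\le\epsilon_r &\qquad\text{for the log link},\\
|R_g|\le\epsilon_g\ \text{ and }\ |R_r|\le\epsilon_r &\qquad\text{for the logit link}.
\end{align*}
For the log link both errors are automatically at least $-1$. Admissibility then says that the true mean and the true odds exceed their fits by factors of at most $1+\epsilon_g$ and $1+\epsilon_r$.

For $C_0\ge1$, let $\mathcal P=\mathcal P(\epsilon_g,\epsilon_r,C_0)$ be the class of distributions satisfying the following assumption.

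\begin{ass}\label{ass:P}
\leavevmode
\begin{itemize}
\item[(i)] $\xi_1=1$, $\|\xi\|_\infty\le C_0$ and $\pi^*\ge C_0^{-1}$ almost surely.
\item[(ii)] $E(\xi\xi^\T)\preceq C_0I$ and $E\{(1-Z)\xi\xi^\T\}\succeq C_0^{-1}I$.
\item[(iii)] There is an admissible root $\bar\zeta$ whose linear predictors satisfy $|\bar u|,|\bar v|\le C_0$ almost surely, and $V=\var\{\varphi(U;\bar\zeta)\}\ge C_0^{-1}$.
\end{itemize}
\end{ass}

The product $\epsilon_g\epsilon_r$ first appears as a condition for identification. Proofs omitted from the main text are in the Supplement.

\begin{pro}\label{pro:ident}
Consider either link. If $\epsilon_g\epsilon_r<1$, every distribution in $\mathcal P$ has exactly one admissible root. If $\epsilon_g\epsilon_r>1$ and $C_0$ is large enough, some distribution in $\mathcal P$ with $p=2$ has two admissible roots with different target values.
\end{pro}

\begin{rem}
If one working model is correct, its error vanishes at any root, and $\bar\theta=\theta^*$. The other error is bounded in terms of $C_0$, so the root is admissible for some pair with $\epsilon_g\epsilon_r<1$. The product also governs the alternating iteration of \citet{GT} near a root. Let $N=-F_{\alpha\beta}\succ0$, where subscripts denote blocks of the Hessian. Two-sided error bounds give $\pm F_{\alpha\alpha}\preceq\epsilon_rN$ and $\pm F_{\beta\beta}\preceq\epsilon_gN$. One sweep of the iteration has derivative $N^{-1}F_{\beta\beta}N^{-1}F_{\alpha\alpha}$, whose spectral radius is therefore at most $\epsilon_g\epsilon_r$.
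\end{rem}

For an estimator $\hat\zeta$, set $\hat\theta=\tilde F(\hat\zeta)$ and $\hat V=\tilde E\{\varphi(U;\hat\zeta)-\hat\theta\}^2$. We say that $\hat\zeta$ \emph{gives valid Wald intervals} on a class if, uniformly over the class,
\begin{align}
\hat\theta=\tilde F(\bar\zeta)+o_p(n^{-1/2}),\qquad \hat V=V+o_p(1). \label{eq:wald}
\end{align}
As $\varphi(U;\bar\zeta)$ is bounded and $V\ge C_0^{-1}$, the Berry--Esseen theorem then shows that $(n/\hat V)^{1/2}(\hat\theta-\bar\theta)$ converges uniformly to the standard normal law.

\section{The computational threshold}

A lower bound based on several roots would only show that the target is ill defined. We remove that difficulty, and that of a nearly singular root. Let $\mathcal Q=\mathcal Q(\epsilon_g,\epsilon_r,C_0)$ be the subclass of $\mathcal P$ satisfying the following assumption.

\begin{ass}\label{ass:Q}
\leavevmode
\begin{itemize}
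\item[(i)] $\bar\zeta$ is the only root in $\bbR^{2p}$, admissible or not.
\item[(ii)] All singular values of $\nabla^2F(\bar\zeta)$ are at least $C_0^{-1}$.
\item[(iii)] $Y$ is binary, and $X$ takes finitely many values, each with probability at least $(C_0p)^{-1}$.
\end{itemize}
\end{ass}

Call $\mathcal Q$ \emph{tractable} if, for some $\nu>0$, a randomized polynomial-time estimator is uniformly consistent for $\bar\theta$ over the members of $\mathcal Q$ with $p\le n^\nu$. The next proposition summarizes our main result.

\begin{pro}\label{pro:main}
Assume $\mathrm{NP}\ne\mathrm{RP}$. Consider the log link with any $\epsilon_g,\epsilon_r>0$, or the logit link with $\epsilon_g=\epsilon_r$.
\begin{itemize}
\item[(i)] If $\epsilon_g\epsilon_r>1$, then $\mathcal Q$ is not tractable for all sufficiently large $C_0$.
\item[(ii)] If $\epsilon_g\epsilon_r<1$, then $\mathcal Q$ is tractable for every $C_0$.
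\end{itemize}
\end{pro}

\subsection{Hardness above the threshold}

Part (i) follows from the next theorem, because $\mathcal Q$ increases with $C_0$.

\begin{thm}\label{thm:hard}
Consider the log link with $\epsilon_g\epsilon_r>1$, or the logit link with $\min(\epsilon_g,\epsilon_r)>1$. There are constants $C_0\ge1$ and $c_0>0$, depending only on $(\epsilon_g,\epsilon_r)$, with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, every randomized polynomial-time estimator $\hat\theta$ satisfies, for every $\nu>0$,
\[
\liminf_{n\to\infty}\ \inf_{P\in\mathcal Q:\ p\le n^\nu}P\big(|\hat\theta-\bar\theta|\le c_0\big)\le\tfrac12 .
\]
\end{thm}

The estimator in Theorem~\ref{thm:hard} is arbitrary and need not fit the working models. In particular, no version of the Dantzig selector can be both polynomial-time and uniformly consistent on this class. Taking midpoints shows that no polynomial-time interval has uniformly vanishing length together with uniform asymptotic coverage above one half. The obstruction is purely computational.

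\begin{pro}\label{pro:stat}
Consider either link and any $(\epsilon_g,\epsilon_r,C_0)$. Let $\hat\zeta$ be any solution of $\nabla\tilde F=0$ whose sample linear predictors are bounded by $C_0+1$, and at which all singular values of $\nabla^2\tilde F$ are at least $(2C_0)^{-1}$. On the members of $\mathcal Q$ with $p\le n^{1/6}$, such a solution exists with probability tending to one uniformly, and it gives valid Wald intervals.
\end{pro}

\begin{rem}
The proof of Theorem~\ref{thm:hard} divides the population into small strata. Just above the threshold, the root for a three-point stratum splits into three, and two of these represent the values of a Boolean variable. A second type of stratum has a root only if the coefficients of the first type nearly satisfy a prescribed linear inequality. One such stratum for each clause leaves only the root that encodes a satisfying assignment. At some support points we take $\pi^*=1$ and $g^*\in\{0,1\}$, as Assumption~\ref{ass:P} allows.
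\end{rem}

\subsection{An algorithm below the threshold}\label{sec:alg}

Suppose that $\epsilon_g\epsilon_r<1$. Two facts lead to an algorithm. First, admissibility is a convex constraint: it can be written as $E\{c_j(U;u,v)|X\}\le0$ for all $j$, with $c_j$ convex in $(u,v)$. For both links, let
\[
c_1=(1-Z)\me^{-v}-(1+\epsilon_r)Z .
\]
For the log link add $c_2=Z(Y\me^{-u}-1-\epsilon_g)$. For the logit link add
\[
c_2=Z\{Y\omega(u)-1\},\quad c_3=(1-\epsilon_r)_+Z\me^v-(1-Z),\quad c_4=Z\{(1-Y)\omega(-u)-1\},
\]
where $\omega=\max\{1,(\psi+\epsilon_g\psi')^{-1}\}$.

Second, on the admissible set $-F$ is convex along one subspace and concave along a complementary one. Let $d_+=(\epsilon_g^{1/2},\epsilon_r^{1/2})^\T$. Let $d_-=(1,-1)^\T$ for the log link and $d_-=(\epsilon_g^{1/2},-\epsilon_r^{1/2})^\T$ for the logit link. The subspaces are $d_\pm\otimes\bbR^p$. Define the $2\times2$ matrix $Q$ by $Qd_\pm=\pm d_\pm$, and put
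\[
\mathcal T(\zeta)=-(Q\otimes I_p)^\T\nabla\tilde F(\zeta).
\]

The admissible set is unknown, so we replace it by moment constraints. Let $r_0=\{\log(np)/n\}^{1/2}$ and let $L\ge1$ be a bound on $\|\bar\zeta\|_1$. Let $B$ be at least twice the supremum of all $|c_j|$ on the square $|u|,|v|\le C_0+1$. With slack variables $q=(q_{ij})$ and an integer $k$, the constraints on $y=(\zeta,q)$ are, for all $i$ and $j$,
\begin{align}
&\|\zeta\|_1\le L,\qquad |u_i|,|v_i|\le C_0,\qquad |q_{ij}|\le B, \label{eq:K1}\\
&c_j(U_i;u_i,v_i)\le q_{ij}, \label{eq:K2}\\
&\Big|\frac1n\sum_{i=1}^nq_{ij}\,\mathsf m(\xi(X_i))\Big|\le A_1r_0\quad\text{for all monomials $\mathsf m$ of degree at most $k+2$}. \label{eq:K3}
\end{align}

\begin{algorithm}[t]
\caption{Constrained calibration}\label{alg}
\begin{algorithmic}[1]
\State Set $y_1=0$ and $\lambda=A_2L^{k+1}r_0$.
\For{$t=1,\ldots,n^3p$}
\If{$y_t=(\zeta_t,q_t)$ violates one of (\ref{eq:K1})--(\ref{eq:K3}) by more than $r_0$}
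\State Let $G_t$ be a subgradient at $y_t$ of the first such constraint.
\Else
\State Accept $\zeta_t$, and let $G_t=(\mathcal T(\zeta_t)+\lambda\sign(\zeta_t),\,0)$.
\EndIf
\State Set $y_{t+1}=y_t-G_t/(np)$.
\EndFor
\State Return the average $\hat\zeta$ of the accepted $\zeta_t$, or $0$ if there are none.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:easy}
Consider either link with $\epsilon_g\epsilon_r<1$. There are constants $k,A_1,A_2,C$, depending only on $(\epsilon_g,\epsilon_r,C_0)$, with the following property. Suppose that $s,L\ge1$ satisfy
\begin{align}
sL^{2k+2}\log(np)=o(n^{1/2}). \label{eq:sparse}
\end{align}
For large $n$ and every member of $\mathcal P$ with $\|\bar\zeta\|_0\le s$ and $\|\bar\zeta\|_1\le L$, the output of Algorithm~\ref{alg} satisfies, with probability at least $1-n^{-1}$,
\begin{align}
\|\hat\zeta-\bar\zeta\|_2^2+\lambda\|\hat\zeta-\bar\zeta\|_1\le Cs\lambda^2,\qquad |\hat\theta-\tilde F(\bar\zeta)|\le Cs\lambda^2. \label{eq:rate}
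\end{align}
It gives valid Wald intervals on this class. It uses $O(n^4p^{k+3})$ arithmetic operations and evaluations of elementary functions.
\end{thm}

\begin{rem}
Theorem~\ref{thm:easy} does not need Assumption~\ref{ass:Q}, and inadmissible roots may exist. If $L$ is bounded and $p$ is at least a power of $n$, then (\ref{eq:sparse}) is the condition that \citet{GT} impose on the calibrated coefficients. In general, Assumption~\ref{ass:P} gives $\|\bar\zeta\|_2^2\le2C_0^3$, so one can take $s=2p$ and $L=2C_0^{3/2}p^{1/2}$. Then (\ref{eq:sparse}) holds for $p\le n^{1/(2k+5)}$. The proof also shows that finite precision suffices, and Proposition~\ref{pro:main}(ii) follows.
\end{rem}

\section{Conclusion}

For a log-linear outcome model, and for a logistic one with a common error bound, polynomial-time inference about the calibrated target value is possible under our conditions when $\epsilon_g\epsilon_r<1$. Unless $\mathrm{NP}=\mathrm{RP}$, even uniform consistency fails when $\epsilon_g\epsilon_r>1$.

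The lower bound is a worst-case statement about $\bar\theta$. It does not say that $\theta^*$ is hard to estimate in the same examples. Algorithm~\ref{alg} serves to locate the threshold, and its exponent $k$ may be too large for practice. We have not treated the boundary $\epsilon_g\epsilon_r=1$. For the logit link with product above one and one bound at most one, Proposition~\ref{pro:ident} shows that the target is not identified on $\mathcal P$, but the tractability of $\mathcal Q$ remains open.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

The letters $c$ and $C$ denote positive constants whose values may change between occurrences. They never depend on $n$, on $p$, or on the Boolean formula below.

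\subsection{Proof of Theorem~\ref{thm:hard}}

We analyze two types of block, combine them into a distribution, and then give the reduction. The first lemma constructs a block that stores a Boolean variable. For $t>1$, let $P_t$ be the law on $\{-1,0,1\}$ with mass $1/(2t)$ at each of $\pm1$.

\begin{lem}\label{lem:var}
Let $\epsilon_g\epsilon_r>1$. There are rational $t_1,t_2,t_3>1$ with the following property. Put $\mu=P_{t_3}$, $r^\circ=P_{t_1}/P_{t_3}$, $g^\circ=P_{t_2}/P_{t_3}$, and for $z=(a_0,a,b_0,b)$ let
\[
D_{\rm v}(z)=\sum_{x=-1}^1\mu_x(\me^{u_x}-g^\circ_x)(\me^{v_x}-r^\circ_x),\qquad u_x=a_0+ax,\quad v_x=b_0+bx .
\]
Then $D_{\rm v}$ has nondegenerate critical points $z^0=0$ and $z^1$ such that:
\begin{itemize}
\item[(i)] the slopes $a,b$ of $z^1$ are positive, with sum denoted by $w$;
\item[(ii)] no other critical point has $-w<a+b\le2w$;
\item[(iii)] $\Gamma=D_{\rm v}(z^0)-D_{\rm v}(z^1)>0$;
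\item[(iv)] at $z^0$ and $z^1$, $|g^\circ_x\me^{-u_x}-1|<\epsilon_g$ and $|r^\circ_x\me^{-v_x}-1|<\epsilon_r$ for all $x$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $t_1,t_2>1$ with $1/\epsilon_g<t_2/t_1<\epsilon_r$, and let $t_3=t_1+t_2+\Delta$ for a small $\Delta>0$. The cumulant function of $P_{t_i}$ is $\kappa_i(a)=\log\{1+(\cosh a-1)/t_i\}$. Up to an additive constant,
\begin{align}
D_{\rm v}=\me^{a_0+b_0+\kappa_3(a+b)}-\me^{a_0+\kappa_1(a)}-\me^{b_0+\kappa_2(b)}. \label{eq:Dv}
\end{align}
The two intercept equations hold exactly when all three exponentials equal
\[
M(a,b)=\exp\{\kappa_1(a)+\kappa_2(b)-\kappa_3(a+b)\}.
\]
The Hessian in $(a_0,b_0)$ is then nonsingular, and the right side of (\ref{eq:Dv}) equals $-M$. So the critical points of $D_{\rm v}$ correspond to those of $\log M$, and nondegeneracy is preserved.

These points are given by $\kappa_1'(a)=\kappa_2'(b)=\kappa_3'(a+b)=m$. Let $J_i:(-1,1)\to\bbR$ be the inverse of $\kappa_i'$, which is odd and increasing. The condition becomes
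\[
a=J_1(m),\qquad b=J_2(m),\qquad h(m):=J_1(m)+J_2(m)-J_3(m)=0 .
\]
At such a point the Hessian of $\log M$ has determinant $-\kappa_1''\kappa_2''\kappa_3''\,h'(m)$. Also $\log M=-\int_0^mh$ there, because $\kappa_i\{J_i(m)\}=mJ_i(m)-\int_0^mJ_i$.

Inverting the series of $\kappa_i'$ gives $J_i(m)=t_im-(t_i^3/6-t_i^2/2)m^3+O(m^5)$. Hence $h(m)/m$ is analytic in $(m^2,\Delta)$ near the origin and equals $-\Delta$ at $m=0$. Its derivative in $m^2$ at the origin is $t_1t_2(t_1+t_2-2)/2>0$. So there is $m_0>0$ such that, for all small $\Delta$, the zeros of $h$ in $[-m_0,m_0]$ are $0$ and $\pm m_1$. They are simple, $h<0$ on $(0,m_1)$, and $m_1\to0$ as $\Delta\to0$.

Let $z^1$ correspond to $m_1$. Then (i) and (iii) hold, and (ii) holds for small $\Delta$ because $a+b=J_3(m)$. For (iv), note that $r^\circ_{\pm1}-1=(t_2+\Delta)/t_1$ and $0<1-r^\circ_0<1/t_1<t_2/t_1$. The same statements hold for $g^\circ$ with $t_1$ and $t_2$ exchanged. Since $z^1\to0$ as $\Delta\to0$, (iv) holds for small $\Delta$.
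\end{proof}

The second lemma constructs a block that tests an inequality. To treat both links together, put
\[
\phi(u)=\me^u/(1+\sigma_0\me^u),\qquad 0\le\sigma_0\le\tfrac12,
\]
and note that $\phi'(u)/\phi(u)=\phi(u)/\me^u=1-\sigma_0\phi(u)$.

\begin{lem}\label{lem:test}
For $k_0>0$ and offsets $o=(o_a,o_b)\in\bbR^2$, let $\chi=k_0\me^{o_a+o_b}$ and
\[
D_{\rm t}(z;o)=\sum_{x=\pm1}\{\phi(u_x)-1\}(\me^{v_x}-1)+2k_0\sum_{x=0,1}\phi(u_x+o_a)\,\me^{v_x+o_b}.
\]
There are absolute constants $\eta_1,C>0$ such that the following hold whenever $\nabla_zD_{\rm t}=0$.
\begin{itemize}
\item[(i)] The derivatives of $D_{\rm t}$ in $o_a$ and $o_b$ lie in $(0,2)$. They are equal if $\sigma_0=0$.
\item[(ii)] Suppose that
\begin{align}
\sigma_0\max\{1,\ \min(2\me^{o_a},\,\me^{-o_b}/k_0)\}\le\eta_1. \label{eq:unsat}
\end{align}
Then $\chi<2$. If also $\chi\le\eta_1$, then $\|z\|_\infty\le C(\chi+\sigma_0)$.
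\end{itemize}
\end{lem}

\begin{proof}
Write $g_\pm=\phi(u_{\pm1})$, $r_\pm=\me^{v_{\pm1}}$ and $\Phi_x=k_0\phi(u_x+o_a)\me^{v_x+o_b}$. Define $\Phi_x'\le\Phi_x$ in the same way with $\phi'$ in place of $\phi$. In the coordinates $(u_{\pm1},v_{\pm1})$, stationarity reads
\begin{align}
r_-(1-g_-)&=\Phi_0, & r_+(1-g_+)&=\Phi_0+2\Phi_1, \label{eq:t1}\\
\phi'(u_{-1})(1-r_-)&=\Phi_0', & \phi'(u_1)(1-r_+)&=\Phi_0'+2\Phi_1'. \label{eq:t2}
\end{align}
Thus $g_\pm,r_\pm<1$. The derivatives in $o_b$ and $o_a$ are $2\Phi_0+2\Phi_1$ and $2\Phi_0'+2\Phi_1'$. Adding the two equations in (\ref{eq:t1}) gives (i).

From $g_\pm<1$ we get $\me^{u_x}<2$ for all $x$. From (\ref{eq:t1}) we get $\Phi_x<\me^{v_x}$ for $x=0,1$. Therefore
\[
\phi(u_x+o_a)\le\min(2\me^{o_a},\me^{-o_b}/k_0),\qquad x=0,1 .
\]
Under (\ref{eq:unsat}), the functions $\phi$, $\phi'$ and $\exp$ thus agree up to factors $1+O(\eta_1)$ at all four arguments. Dividing (\ref{eq:t1}) by (\ref{eq:t2}) shows that the odds $r_\pm/(1-r_\pm)$ and $g_\pm/(1-g_\pm)$ agree up to such a factor. Hence so do $r_\pm$ and $g_\pm$, and so do $1-r_\pm$ and $1-g_\pm$.

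It follows that $\Phi_0=\chi g_-g_+\{1+O(\eta_1)\}$ and $\Phi_1=\chi g_+^2\{1+O(\eta_1)\}$. For small $\eta_1$, (\ref{eq:t1}) becomes
\[
1-g_-=\vartheta_1\chi g_+,\qquad 1-g_+=\vartheta_2\chi g_-+2\vartheta_3\chi g_+,\qquad \vartheta_i\in[3/4,5/4].
\]
Subtracting gives $g_--g_+=\vartheta_2\chi g_-+(2\vartheta_3-\vartheta_1)\chi g_+$. Hence $\vartheta_2\chi<1$ and $\chi<2$. The same equations give $0<1-g_\pm\le4\chi$, and so $0<1-r_\pm\le C\chi$. This proves the last claim.
\end{proof}

\vspace{.05in}\noindent\textbf{The distribution.}
Take a formula in conjunctive normal form with $d$ variables and exactly one satisfying assignment $\ell^*\in\{0,1\}^d$. Assume that each clause has at most three literals, on distinct variables, and that each variable occurs in at most five clauses. A clause is equivalent to an inequality
\begin{align}
\sum_{j=1}^de_j\ell_j\le e_0,\qquad e_0\in\{-1,0,1,2\}, \label{eq:clause}
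\end{align}
where $e_1,\ldots,e_d\in\{0,\pm1\}$ and at most three of them are nonzero. We use the following blocks:
\begin{itemize}
\item a \emph{variable block} for each $j$;
\item an \emph{ordinary test} for each clause, and for each of the inequalities $\ell_j\le1$ and $-\ell_j\le0$;
\item for the logit link only, a \emph{reflected test} for each of $\ell_j\le1$ and $-\ell_j\le1$;
\item ordinary tests for $0\le0$, until the number of blocks is a power of two.
\end{itemize}
Each block owns an intercept coordinate and a slope coordinate of a vector $\mathsf x\in\bbR^p$. Thus $p$ is a power of two, and $p\asymp d$.

Let $K\ge1$ and $\eta,\sigma\in(0,1/2)$ be rational constants, chosen below. For a test of (\ref{eq:clause}), let $k_0$ be a rational number, depending only on $K$ and $e_0$, with
\begin{align}
1\le k_0\exp\{K(e_0+\tfrac12)w\}\le2. \label{eq:k0}
\end{align}
The support points of each block are listed below. At each point, $\mathsf x$ equals $(1,x)$ on the block's own coordinates.
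\begin{center}\small
\begin{tabular}{llllll}
\toprule
point & $x$ & other nonzero entries of $\mathsf x$ & mass & $g^\circ$ & $r^\circ$\\
\midrule
variable & $-1,0,1$ & none & $\mu_x$ & $g^\circ_x$ & $r^\circ_x$\\
test anchor & $-1,1$ & none & $\eta$ & $1$ & $1$\\
test probe & $0,1$ & $Ke_j$ at the slope of variable block $j$ & $2\eta k_0$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The covariate $X$ is a labelled support point, drawn with probability $\text{mass}\times(1+r^\circ)/\mathcal N$, where $\mathcal N\asymp d$ normalizes. Set $\pi^*=1/(1+r^\circ)$. Let $Y$ be binary with $g^*=\sigma g^\circ$, except that $g^*=1-\sigma g^\circ$ in reflected tests.

For now we use $\mathsf x$ as the regressor vector. In each block write the odds coefficients as $(b_0,b)$. Write the outcome coefficients as $(\log\sigma+a_0,a)$, or as the negative of this pair in a reflected test. Let $\sigma_0=0$ for the log link and $\sigma_0=\sigma$ for the logit link. Then $\psi(\log\sigma+u)=\sigma\phi(u)$, and for the logit link $\psi(-\log\sigma-u)=1-\sigma\phi(u)$. By (\ref{eq:F}),
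\begin{align}
F=\theta^*-\frac{\sigma}{\mathcal N}D,\qquad D=\sum_{j=1}^dD^\phi_{\rm v}(z_j)+\eta\sum_{\text{tests }\tau}\pm D_{\rm t}(z_\tau;o_\tau). \label{eq:D}
\end{align}
Here $D^\phi_{\rm v}$ is $D_{\rm v}$ with $\phi(u_x)$ in place of $\me^{u_x}$. With $(a_j,b_j)$ the slopes of variable block $j$,
\[
o_\tau=\Big(\pm K\sum_je_ja_j,\ K\sum_je_jb_j\Big).
\]
In both displays the minus sign applies exactly to reflected tests.

Let $z^*$ have variable blocks $z^{\ell_j^*}$ and test blocks $0$. Let $\mathcal B$ be the closed $L_\infty$ ball of radius $\varrho$ about $z^*$. The third lemma locates all critical points of $D$.

\begin{lem}\label{lem:global}
Take $\varrho$ sufficiently small, then $K$ sufficiently large, and then $\eta$ and $\sigma$ sufficiently small, all independently of the formula. Then $D$ has exactly one critical point $\bar z$ in $\bbR^{2p}$. It lies in $\mathcal B$, and the singular values of $\nabla^2D(\bar z)$ are at least $c\eta$.
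\end{lem}

\begin{proof}
Assume $\varrho\le w/24$ and $Kw\ge6\log2$, and consider any critical point. The coordinates of a test occur in only one term of $D$, so Lemma~\ref{lem:test} applies to every test. If a test satisfies (\ref{eq:unsat}), then $\chi<2$ and (\ref{eq:k0}) give
\begin{align}
o_a+o_b\le K(e_0+\tfrac23)w. \label{eq:pass}
\end{align}

\emph{Step 1: $|a_j|+|b_j|\le2w$ for all $j$.} If $o_ao_b\ge0$, the minimum in (\ref{eq:unsat}) is at most $\max(2,1/k_0)$. So (\ref{eq:pass}) holds for such a test when $\sigma$ is small. If $a_jb_j\ge0$, this applies to the ordinary tests of $\ell_j\le1$ and $-\ell_j\le0$, and gives $|a_j+b_j|\le5w/3$. If $a_jb_j<0$ and the link is logit, it applies to the two reflected tests of variable $j$, and gives $|b_j-a_j|\le5w/3$.

For the log link, $a_jb_j<0$ is impossible. By Lemma~\ref{lem:test}(i), the tests contribute equally to $\partial D/\partial a_j$ and $\partial D/\partial b_j$. They do not enter the intercept equations of block $j$. By (\ref{eq:Dv}), therefore, $\kappa_1'(a_j)=\kappa_2'(b_j)$.

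\emph{Step 2: each variable block is near $z^0$ or $z^1$.} By Step 1, $|o_a|\le6Kw$ for every test. So for small $\sigma$, (\ref{eq:unsat}) and (\ref{eq:pass}) hold for all tests. In particular,
\begin{align}
-2w/3\le a_j+b_j\le5w/3. \label{eq:window}
\end{align}
The intercept equations of block $j$ say that $\phi(u_x)-g^\circ_x$ and $\me^{v_x}-r^\circ_x$ each have a vanishing sum under some positive weights. So each is nonnegative at some $x$ and nonpositive at some $x$. The slopes are bounded and $g^\circ_x,r^\circ_x>0$. Hence the intercepts are bounded, provided that $\sigma\max_xg^\circ_x\le1/2$.

Thus $z_j$ lies in a compact set on which (\ref{eq:window}) holds, and which does not depend on $(\varrho,K,\eta,\sigma)$. Variable $j$ enters at most nine tests, so Lemma~\ref{lem:test}(i) gives
\[
\|\nabla D_{\rm v}(z_j)\|_\infty\le C(\sigma+K\eta).
\]
By Lemma~\ref{lem:var}(ii) and compactness, for small $\eta$ and $\sigma$ there is $\ell_j\in\{0,1\}$ with $\|z_j-z^{\ell_j}\|_\infty\le\varrho$.

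\emph{Step 3: the critical point lies in $\mathcal B$.} For a clause, (\ref{eq:pass}) and $6\varrho\le w/4$ give $\sum_je_j\ell_j\le e_0+2/3+1/4$. As the left side and $e_0$ are integers, the clause is satisfied. Hence $\ell=\ell^*$.

Whenever the variable blocks are within $\varrho$ of those of $z^*$, every test has $o_a+o_b\le K(e_0+1/4)w$. For reflected tests this uses $|b_j-a_j|\le w+2\varrho$, which follows from Lemma~\ref{lem:var}(i). Consequently
\begin{align}
\chi\le2\me^{-Kw/4}. \label{eq:chi}
\end{align}
For large $K$ and small $\sigma$, Lemma~\ref{lem:test}(ii) now gives $\|z_\tau\|_\infty\le\varrho$ for every test.

\emph{Step 4: $\mathcal B$ contains exactly one critical point.} Let $H$ be $\nabla D$ with the components of each test divided by its factor $\pm\eta$. Let $H^0$ be the gradient of
\[
\sum_jD_{\rm v}(z_j)+\sum_\tau\sum_{x=\pm1}(\me^{u_{\tau x}}-1)(\me^{v_{\tau x}}-1).
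\]
Then $H^0(z^*)=0$. The matrix $J=\nabla H^0(z^*)$ is block diagonal, and each block is one of three fixed invertible $4\times4$ matrices. For small $\varrho$, the absolute row sums and column sums of $I-J^{-1}\nabla H^0$ are therefore at most $1/4$ on $\mathcal B$.

The bound (\ref{eq:chi}) holds throughout $\mathcal B$, and $\phi,\phi',|\phi''|\le\exp$. So on $\mathcal B$ all entries of $H-H^0$ and of its Jacobian are at most $C(\sigma+K^2\me^{-Kw/4})$ in absolute value. That Jacobian has a bounded number of nonzero entries in each row and column.

For large $K$ and small $\sigma$, the row and column sums of $I-J^{-1}\nabla H$ are thus at most $1/2$ on $\mathcal B$, and $\|J^{-1}H(z^*)\|_\infty\le\varrho/2$. The map $z\mapsto z-J^{-1}H(z)$ is then an $L_\infty$ contraction of $\mathcal B$ into itself, so $H$ has exactly one zero in $\mathcal B$. The row and column bounds also show that $I-J^{-1}\nabla H$ has spectral norm at most $1/2$. This gives the bound on singular values.
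\end{proof}

The fourth lemma verifies the assumptions and evaluates the target.

\begin{lem}\label{lem:member}
Under the conditions of Theorem~\ref{thm:hard}, the constants in Lemma~\ref{lem:global} can be chosen so that the following hold. For an explicit invertible matrix $S$, the distribution with $\xi=S\mathsf x$ belongs to $\mathcal Q$, with $C_0$ independent of the formula. Moreover, with $\bar\ell=d^{-1}\sum_j\ell_j^*$,
\begin{align}
\Big|\frac{\mathcal N}{\sigma d}(\bar\theta-\theta^*)+D_{\rm v}(0)-\Gamma\bar\ell\Big|\le\frac\Gamma{16}. \label{eq:value}
\end{align}
\end{lem}

\begin{proof}
There are $O(d)$ tests, and by (\ref{eq:chi}) each $D_{\rm t}$ is bounded on $\mathcal B$ by a constant free of $K$. Hence
\[
D(\bar z)/d=D_{\rm v}(0)-\Gamma\bar\ell+O(\varrho+\eta+\sigma),
\]
and (\ref{eq:value}) follows from (\ref{eq:D}).

Next we check admissibility at $\bar z$. Write $u$ for the rescaled outcome predictor, including any offset. Then $R_g=\pm\{g^\circ-\phi(u)\}/\phi'(u)$ and $R_r=r^\circ\me^{-v}-1$. At variable points the two-sided bounds hold for small $\varrho$ and $\sigma$, by Lemma~\ref{lem:var}(iv). At anchors both errors are $O(\varrho+\sigma)$. At probes, the log link gives $R_g=R_r=-1$, which is allowed. The logit link gives $R_r=-1$ and $|R_g|=1+\sigma\me^u$ at probes, where $u$ is bounded in terms of $K$. This is allowed for small $\sigma$ because $\min(\epsilon_g,\epsilon_r)>1$.

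Let $W_p$ be the Sylvester--Hadamard matrix of order $p$, whose first row consists of ones. Set
\[
S=W_p\,(I_{p/2}\otimes S_0),\qquad S_0=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
\]
All singular values of $S$ are of order $p^{1/2}$. The change of regressors preserves the number of roots, their linear predictors and their target values. The entry $\xi_1$ is the sum of the intercept coordinates of $\mathsf x$, which is one. Also $\|\xi\|_\infty\le2\|\mathsf x\|_1\le4+6K$.

Every support point has probability of order $1/p$. Each $\mathsf x$ has at most five nonzero entries, and each coordinate is nonzero at a bounded number of points. So $E(\mathsf x\mathsf x^\T)\preceq Cp^{-1}I$. Each block has two points with $x=\pm1$, no other entries, and $r^\circ>0$. So $E\{(1-Z)\mathsf x\mathsf x^\T\}\succeq cp^{-1}I$. These bounds give Assumption~\ref{ass:P}(ii).

By (\ref{eq:D}) and Lemma~\ref{lem:global}, the Hessian of $F$ in the coefficients of $\mathsf x$ has singular values at least $c/p$. In the coefficients of $\xi$ they are therefore at least $c$. The predictors at the root are bounded, and $\pi^*$ is bounded below. Finally, $V\ge E\{\pi^*g^*(1-g^*)\}\ge c$, because the variable points have total probability bounded below.
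\end{proof}

\vspace{.05in}\noindent\textbf{The reduction.}
We use the following result of \citet{ValV}. If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every Boolean formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Take such a formula and one of its variables. Introduce a variable for each gate, to obtain clauses of at most three literals. Replace the occurrences of each variable by distinct copies, and join consecutive copies by two implications. Then extend the chain of copies of the chosen variable until it contains at least three quarters of all variables. The new formula has the form assumed above and exactly one satisfying assignment. It has $\bar\ell\ge3/4$ if the chosen variable is true, and $\bar\ell\le1/4$ otherwise.

Choose $c_0$ so that $c_0\mathcal N/(\sigma d)\le\Gamma/16$ for all formulas. The distribution, $\mathcal N$ and $\theta^*$ are rational and computable in polynomial time, without knowledge of $\ell^*$. Suppose that $|\hat\theta-\bar\theta|\le c_0$. By (\ref{eq:value}), comparing $\mathcal N(\hat\theta-\theta^*)/(\sigma d)$ with a fixed rational number within $\Gamma/16$ of $\Gamma/2-D_{\rm v}(0)$ then reveals the chosen variable.

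If the limit inferior in Theorem~\ref{thm:hard} exceeded $1/2$, there would be $\delta>0$ and $n_0$ such that this event has probability at least $1/2+\delta$ for $n=\max(n_0,p^{\lceil1/\nu\rceil})$. A sample of that size can be generated in polynomial time, up to a total variation error of $\delta/2$. Majority votes over independent repetitions would recover all variables with probability at least $2/3$. Hence $\mathrm{NP}=\mathrm{RP}$. \hfill$\Box$

\subsection{Curvature lemma and proof of Proposition~\ref{pro:ident}}

The Hessian of $-\varphi$ in $(u,v)$ is
\[
\mathsf H=\begin{pmatrix}\psi''(u)W&I_0\\ I_0&T\end{pmatrix},\qquad W=Z\me^v-(1-Z),\quad I_0=Z\me^v\psi'(u),\quad T=Z\me^v\{\psi(u)-Y\}.
\]
Write $\delta\in\bbR^{2p}$ as $d_+\otimes t_++d_-\otimes t_-$. The $L_1$ and $L_2$ norms of $(t_+,t_-)$ are comparable to those of $\delta$. Since $\mathsf H$ is symmetric, the cross terms cancel in
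\begin{align}
\delta^\T\nabla\mathcal T(\zeta)\,\delta=\sum_\pm\tilde E\big\{\pm d_\pm^\T\mathsf Hd_\pm\,(t_\pm^\T\xi)^2\big\}. \label{eq:split}
\end{align}

\begin{lem}\label{lem:curv}
The functions $c_j$ are convex in $(u,v)$, and $\zeta$ is admissible if and only if $E(c_j|X)\le0$ almost surely for all $j$. If $\rho=(\epsilon_g\epsilon_r)^{1/2}<1$, there are continuous functions $w_0^\pm>0$ and $w_j^\pm\ge0$ of $(u,v)$ such that
\begin{align}
\pm d_\pm^\T\mathsf Hd_\pm\ge w_0^\pm Z_\pm-\sum_{j\ge1}w_j^\pm c_j . \label{eq:curv}
\end{align}
Here each of $Z_+$ and $Z_-$ is either $Z$ or $1-Z$. On $\mathcal P$, $E(Z_\pm\xi\xi^\T)\succeq C_0^{-2}I$.
\end{lem}

\begin{proof}
The equivalence follows by taking conditional expectations and using $0\le g^*\le1$ and $r^*\ge0$. For convexity only $\omega$ needs attention. With $x=\me^u$ and $A=1+\epsilon_g$, the function $\omega_0=(\psi+\epsilon_g\psi')^{-1}$ satisfies
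\[
\omega_0=1+\frac1{Ax}-\frac{\epsilon_g^2}{A(A+x)},\qquad A\,\omega_0''(u)=\frac1x-\frac{\epsilon_g^2x(x-A)}{(A+x)^3}.
\]
The set $\{\omega_0\ge1\}=\{\epsilon_gx\le1+x\}$ is the whole line or a left half-line. On it $\epsilon_g^2x^2(x-A)<(A+x)^3$, so $\omega_0''>0$. At its endpoint, if there is one, $\omega_0'\le0$. Hence $\omega=\max(1,\omega_0)$ is convex.

For the log link, direct calculation gives
\[
d_+^\T\mathsf Hd_+=2\rho(1-\rho)I_0-\me^{u+v}(\epsilon_gc_1+\epsilon_rc_2),\qquad -d_-^\T\mathsf Hd_-=(1-Z)\me^u+ZY\me^v .
\]
This proves (\ref{eq:curv}) with $Z_+=Z$ and $Z_-=1-Z$. For the logit link,
\begin{align*}
W&=-\epsilon_rZ\me^v-\me^vc_1, & -W&\ge-\epsilon_rZ\me^v-c_3,\\
T&\ge-\epsilon_gI_0-\me^vc_2/\omega(u), & -T&\ge-\epsilon_gI_0-\me^vc_4/\omega(-u).
\end{align*}
As $|\psi''|\le\psi'$, the first line gives
\[
\pm\psi''W\ge-\epsilon_rI_0-(\pm\psi'')_+\me^vc_1-(\mp\psi'')_+c_3 .
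\]
Substituting in $\pm d_\pm^\T\mathsf Hd_\pm=2\rho I_0\pm(\epsilon_g\psi''W+\epsilon_rT)$ proves (\ref{eq:curv}), with leading term $2\rho(1-\rho)I_0$. The last claim follows from Assumption~\ref{ass:P}(i)--(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:ident}]
Let $\epsilon_g\epsilon_r<1$. By Lemma~\ref{lem:curv} the admissible set is convex. On it, the population version of (\ref{eq:split}) is positive for $\delta\ne0$, by (\ref{eq:curv}) and conditioning on $X$. Integrating along the segment between two admissible roots shows that they coincide.

Let $\epsilon_g\epsilon_r>1$. Use a single variable block with $\xi=(1,x)^\T$, so that $F=\theta^*-\sigma D^\phi_{\rm v}/\mathcal N$. By Lemma~\ref{lem:var} and the implicit function theorem, for small $\sigma$ there are roots arbitrarily close to $z^0$ and $z^1$. Parts (iii) and (iv) of that lemma show that they are admissible and have different target values. The remaining conditions of Assumption~\ref{ass:P} hold for large $C_0$.
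\end{proof}

\subsection{Proof of Theorem~\ref{thm:easy}}

Let $\underline w>0$ be the minimum of $w_0^\pm$ on the square $|u|,|v|\le C_0+1$. Put $\eta_0=\underline w/\{8(B+1)C_0^3\}$. By the Weierstrass theorem, we can choose $k$ so that each $w_j^\pm$, $j\ge1$, is within $\eta_0$ of a polynomial of total degree at most $k$ on this square.

We take $A_2\ge1$. By (\ref{eq:sparse}), we may assume that $\lambda\le1/2$. Then $r_0\le1/2$ and $L\le n^{1/2}$. Let $\mathcal K$ be the convex set on which all of (\ref{eq:K1})--(\ref{eq:K3}) hold with an additive tolerance of $2r_0$. Define $\bar y=(\bar\zeta,\bar q)$ by
\[
\bar q_{ij}=c_j(U_i;\bar u_i,\bar v_i)-E\{c_j(U_i;\bar u_i,\bar v_i)|X_i\}.
\]

\begin{lem}\label{lem:prob}
For large $A_1$, the following event $\Omega$ has probability at least $1-n^{-1}$. The point $\bar y$ satisfies (\ref{eq:K1})--(\ref{eq:K3}), and all entries of $\nabla\tilde F(\bar\zeta)$, $(\tilde E-E)(Z\xi\xi^\T)$ and $(\tilde E-E)\{(1-Z)\xi\xi^\T\}$ are at most $A_1r_0$ in absolute value.
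\end{lem}

\begin{proof}
Constraint (\ref{eq:K1}) holds by the choice of $L$ and $B$, and (\ref{eq:K2}) holds by admissibility. As $\xi_1=1$, the other statements concern at most $8p^{k+2}$ distinct averages of independent, centered variables that are bounded by a constant. Apply Hoeffding's inequality and the union bound.
\end{proof}

The next lemma shows that the moment constraints can replace admissibility.

\begin{lem}\label{lem:mono}
In the event $\Omega$, for all $(\zeta,q)\in\mathcal K$ and $\delta\in\bbR^{2p}$,
\[
\delta^\T\nabla\mathcal T(\zeta)\,\delta\ge c\|\delta\|_2^2-CL^kr_0\|\delta\|_1^2 ,
\]
where $c$ and $C$ do not depend on $A_2$.
\end{lem}

\begin{proof}
In $\Omega$, for every $t\in\bbR^p$,
\begin{align}
\tilde E(t^\T\xi)^2\le C_0\|t\|_2^2+2A_1r_0\|t\|_1^2,\qquad \tilde E\{Z_\pm(t^\T\xi)^2\}\ge C_0^{-2}\|t\|_2^2-A_1r_0\|t\|_1^2. \label{eq:gram}
\end{align}
Let $\Pi$ be the polynomial approximating $w_j^\pm$. Then $\Pi(\alpha^\T\xi,\beta^\T\xi)(t^\T\xi)^2$ is a polynomial in $\xi$ of degree at most $k+2$. Its coefficients have absolute sum at most $CL^k\|t\|_1^2$. Using $w_j^\pm\ge0$ with (\ref{eq:K2}), and then (\ref{eq:K1}) and (\ref{eq:K3}), we obtain
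\begin{align*}
\tilde E\{w_j^\pm c_j(t^\T\xi)^2\}&\le\tilde E\{w_j^\pm(q_j+2r_0)(t^\T\xi)^2\}\\
&\le\eta_0(B+1)\tilde E(t^\T\xi)^2+CL^kr_0\|t\|_1^2 .
\end{align*}
There are at most four values of $j$. By (\ref{eq:curv}), (\ref{eq:gram}) and the choice of $\eta_0$, each of the two terms in (\ref{eq:split}) is therefore at least $\underline w\|t_\pm\|_2^2/(2C_0^2)-CL^kr_0\|t_\pm\|_1^2$.
\end{proof}

We now work in $\Omega$. At an accepted step, $y_t\in\mathcal K$, and $\delta=\zeta_t-\bar\zeta$ has $\|\delta\|_1\le3L$. Integrate Lemma~\ref{lem:mono} along the segment from $\bar y$ to $y_t$, and use $\|\mathcal T(\bar\zeta)\|_\infty\le Cr_0$. For large $A_2$ this gives
\[
\mathcal T(\zeta_t)^\T\delta\ge c\|\delta\|_2^2-\lambda\|\delta\|_1/2 .
\]
Also $\sign(\zeta_t)^\T\delta\ge\|\zeta_t\|_1-\|\bar\zeta\|_1\ge\|\delta\|_1-2s^{1/2}\|\delta\|_2$. Hence
\begin{align}
G_t^\T(y_t-\bar y)\ge\frac c2\|\delta\|_2^2+\frac\lambda2\|\delta\|_1-\frac2cs\lambda^2 . \label{eq:accept}
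\end{align}
At any other step, convexity of the violated constraint and feasibility of $\bar y$ give $G_t^\T(y_t-\bar y)\ge r_0$.

Because (\ref{eq:K1}) is checked first, $\|G_t\|_2^2\le Cp$ at every step. Moreover $\|\bar y\|_2^2\le Cn$. Expanding $\|y_{t+1}-\bar y\|_2^2$ and summing over the $N=n^3p$ steps gives
\begin{align}
\sum_{t=1}^NG_t^\T(y_t-\bar y)\le\frac{np}2\|\bar y\|_2^2+\frac1{2np}\sum_{t=1}^N\|G_t\|_2^2\le\frac{CN}n. \label{eq:regret}
\end{align}
For large $n$ we have $C/n<r_0$. So some steps are accepted, and the average of $G_t^\T(y_t-\bar y)$ over the accepted steps is at most $C/n\le C\lambda^2$. The first bound in (\ref{eq:rate}) follows from (\ref{eq:accept}) and Jensen's inequality.

Now put $\delta=\hat\zeta-\bar\zeta$. By (\ref{eq:gram}) and $r_0\|\delta\|_1\le3\lambda$,
\[
\tilde E\{(\hat u-\bar u)^2+(\hat v-\bar v)^2\}\le C(\|\delta\|_2^2+\lambda\|\delta\|_1)\le Cs\lambda^2 .
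\]
The sample predictors of $\hat\zeta$ and $\bar\zeta$ lie in the square, where $\varphi$ and its first two derivatives are bounded. A Taylor expansion therefore gives
\[
|\hat\theta-\tilde F(\bar\zeta)|\le A_1r_0\|\delta\|_1+Cs\lambda^2\le Cs\lambda^2,\qquad \tilde E\{\varphi(U;\hat\zeta)-\varphi(U;\bar\zeta)\}^2\le Cs\lambda^2 .
\]
By (\ref{eq:sparse}), $s\lambda^2=o(n^{-1/2})$. The sample variance of the bounded variable $\varphi(U;\bar\zeta)$ is uniformly consistent for $V$, so (\ref{eq:wald}) follows.

Each step costs $O(np^{k+2})$ operations, and exact arithmetic is unnecessary. If the constraints are evaluated to within $r_0/2$, accepted points still lie in $\mathcal K$, and the other points still have a violation of at least $r_0/2$. All iterates have polynomially bounded norm. Rounding errors of size $(np)^{-C}$, for large $C$, therefore change only the constants in (\ref{eq:accept}) and (\ref{eq:regret}). \hfill$\Box$

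\subsection{Proof of Proposition~\ref{pro:stat}}

By Assumption~\ref{ass:Q}(iii), every value of $X$ occurs in the sample with probability tending to one. The vector $U$ takes at most $3C_0p$ values, so the $L_1$ distance between its empirical and true laws is $\Delta_n=O_p\{(p/n)^{1/2}\}$. On the convex set of $\zeta$ with all predictors bounded by $C_0+2$,
\[
\|\nabla\tilde F-\nabla F\|_2\le e_n:=Cp^{1/2}\Delta_n,\qquad \|\nabla^2\tilde F-\nabla^2F\|\le Cp\Delta_n,\qquad \|\nabla^2F\|\le C,
\]
and both Hessians are Lipschitz with constant $Cp^{3/2}$. For $p\le n^{1/6}$ we have $p^{3/2}e_n=o_p(1)$.

Let $G$ be $F$ or $\tilde F$. Suppose that $\zeta$ has predictors bounded by $C_0+1$, that $\|\nabla G(\zeta)\|_2\le e_n$, and that the singular values of $\nabla^2G(\zeta)$ are at least $(4C_0)^{-1}$. When $p^{3/2}e_n$ is small, the map $\zeta'\mapsto\zeta'-\{\nabla^2G(\zeta)\}^{-1}\nabla G(\zeta')$ contracts the Euclidean ball of radius $8C_0e_n$ about $\zeta$ into itself. So $G$ has a critical point in that ball.

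Applying this to $G=\tilde F$ at $\bar\zeta$ shows that $\hat\zeta$ exists. Applying it to $G=F$ at any such $\hat\zeta$ produces a nearby root, which must be $\bar\zeta$ by Assumption~\ref{ass:Q}(i). Hence $\|\hat\zeta-\bar\zeta\|_2=O_p(pn^{-1/2})$. Since $\nabla\tilde F(\hat\zeta)=0$, we obtain
\[
\hat\theta-\tilde F(\bar\zeta)=O_p(p^2/n)=o_p(n^{-1/2}).
\]
Finally, $\max_i|\varphi(U_i;\hat\zeta)-\varphi(U_i;\bar\zeta)|=O_p(p^{3/2}n^{-1/2})=o_p(1)$, so $\hat V$ is consistent. All these bounds are uniform over the class. \hfill$\Box$

\end{document}
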